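# Peak congestion and the price of anarchy in a linear slowdown processor sharing system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ users who time their arrivals to a system in which the speed is $\beta-\alpha(q-1)>0$ when $q\le N$ users are present. Each user pays his squared deviation from a desired departure time plus a positive multiple of his travel time. For two users, Ravner, Haviv and Vu found that the equilibria change character at $\alpha=\beta/2$. We ask what this threshold means for a general population. Let $n^*$ be the largest $n$ with $n-1+\sqrt{n-1}<\beta/\alpha$. We show that no pure equilibrium of the simultaneous game has more than $n^*$ users present at once, and that the bound is sharp. When the order of arrivals is imposed, so that a user who waits holds back his successors, the worst-case price of anarchy of pure equilibria is bounded by an absolute constant for $N<n^*$, finite for $N=n^*$, and infinite for $N>n^*$. When the order is free, it is $\Theta(\min\{(1-\rho)^{-1/2},N^{1/4}\})$, where $\rho=\alpha(N-1)/\beta$.

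## 1 Introduction

In a congested road network an additional user slows down everyone who is already travelling, and a large enough crowd brings traffic almost to a halt. Ravner, Haviv and Vu [8] modelled the choice of arrival times to such a system as a game between finitely many users with a linear slowdown. They solved the two-user game, where the outcome depends on whether the slowdown parameter $\alpha$ is below half the free flow speed $\beta$. For larger populations they used a heuristic, and reported a price of anarchy of $1.07$ in an example with 20 users. The corresponding scheduling problem was studied by Ravner and Nazarathy [9].

We ask what becomes of the threshold $\alpha=\beta/2$ when there are $N$ users. It turns out to be the first case of a square-root law. The speed formula vanishes at $1+\beta/\alpha$ users, but users who value travel time always stop about $\sqrt{\beta/\alpha}$ short of this number. Beyond that point a newcomer would finish no later by waiting outside.

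The same number governs efficiency. In the ordered game of [8], the worst-case price of anarchy jumps from an absolute constant to infinity as the population crosses it. If users may overtake, the square-root law instead caps the price of anarchy at order $N^{1/4}$, and this order is attained. All of our results concern pure equilibria of the simultaneous (Cournot) game with a positive travel time penalty. The upper bounds hold for every such equilibrium, and the lower bounds come from equilibria that we construct. We do not claim that every instance has one.

The study of arrival time choice goes back to Vickrey [10]. In his fluid bottleneck model with linear costs, the equilibrium costs twice the optimum; see Arnott et al. [2]. Worst-case ratios of this kind were introduced by Koutsoupias and Papadimitriou [7]. For finitely many users and a server of fixed capacity they were studied by Glazer et al. [6] and by Babaioff and Oren [4]. Systems whose throughput falls at high density are known as bathtub models. Their equilibria and optima were analysed for a continuum of users by Arnott [1], Fosgerau [5] and Arnott et al. [3]. The square-root law is invisible in a continuum, because it comes from the effect of a single user on his own trip. We know of no earlier bounds on peak congestion or on the Cournot price of anarchy for the $N$-user game of [8].

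## 2 Traffic model

There are $N\ge2$ users and a route of length 1. User $i$ is present during $[a_i,d_i)$. When $n$ users are present, each travels at speed $v_n=\beta-\alpha(n-1)$, where $\alpha>0$ and $v_N>0$. The desired departure times are $d_1^*\le\dots\le d_N^*$, and the cost of user $i$ is
$$c_i=e_i^2+\gamma\tau_i,\qquad e_i=d_i-d_i^*,\quad \tau_i=d_i-a_i,\quad \gamma>0 .$$
Measuring time in units of $1/\beta$ replaces $(\alpha,\gamma)$ by $(\alpha/\beta,\gamma\beta)$ and multiplies all costs by $\beta^2$. We therefore set $\beta=1$. We also write $v_0=1+\alpha$.

Users leave in their order of arrival. Hence, in an ordered profile $a_1\le\dots\le a_N$, those present at any time have consecutive labels. Since $\alpha(N-1)<1$,
$$v_n>\tfrac12\qquad\text{for } n\le\lceil N/2\rceil. \tag{1}$$
Let $m=\lfloor N/2\rfloor+1$ be the middle user. A set of consecutive labels that omits $m$ has at most $\lfloor N/2\rfloor$ elements. Thus the speed exceeds $1/2$ whenever $m$ is absent, and
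$$\tau_i<\tau_m+2\qquad\text{for all } i. \tag{2}$$

As in the proof of [9, Proposition 3.1], integrating the speed over the trip of user $j$ in an ordered profile gives
$$d_j-\alpha\sum_{l>j}(d_j-a_l)^+=1+a_j+\alpha\sum_{l<j}(d_l-a_j)^+. \tag{3}$$

**Lemma 2.1.** *On ordered profiles, each $d_j$ is a continuous, convex, piecewise affine function of $\mathbf a$ with finitely many pieces. Removing a user delays nobody.*

**Proof.** The left side of (3) is strictly increasing in $d_j$, and is concave and piecewise affine in $(d_j,\mathbf a)$. By induction on $j$, the right side is convex and piecewise affine in $\mathbf a$. The epigraph of $d_j$ is the set where the left side is at least the right side, so it is a convex polyhedron. Removing a user can only increase the left side and, by induction, can only decrease the right side. ∎

We next compute the slopes. Suppose that a block of $p$ users $i,\dots,i+p-1$ arrives at a variable time $t$, that the other arrivals are fixed, and that the profile stays ordered. Let $h$ be the first user present at time $t$, so that $u=i-h$ users are ahead of the block. Let $k_j$ be the last user to arrive strictly before $d_j$, and put
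$$w_j=v_{k_j-j+1},\qquad \Pi_j=\prod_{l=h}^{j}\Big(1+\frac{\alpha}{w_l}\Big),\qquad \Pi_{h-1}=1 .$$

**Lemma 2.2.** *For all but finitely many $t$, we have $d_j'=0$ for $j<h$, and*
$$d_j'=-\frac{p\alpha\Pi_{j-1}}{w_j}\quad(h\le j<i),\qquad d_i'=\frac{v_u-p\alpha\Pi_{i-1}}{w_i}. \tag{4}$$
*If $k_l\le r$ for $h\le l\le j$, where $i\le r\le N$, then*
$$\Pi_j\le v_{r-j}/v_{r-h+1}. \tag{5}$$
*The reverse inequality holds if $k_l\ge r$ for these $l$.*

**Proof.** Differentiating (3) gives $d_j'=0$ for $j<h$, and $w_jd_j'=-\alpha(p-\sum_{l=h}^{j-1}d_l')$ for $h\le j<i$. By induction, $p-\sum_{l=h}^jd_l'=p\Pi_j$. For user $i$ we get
$$w_id_i'+\alpha(p-1)=1-\alpha u-p\alpha(\Pi_{i-1}-1),$$
which gives (4). Finally, $1+\alpha/v_{r-l+1}=v_{r-l}/v_{r-l+1}$, so the product in (5) telescopes. ∎

In particular, delaying a block never delays the users ahead of it. For $p=1$, taking $r=N$ and using $v_{N-i+1}\le w_i\le1$ gives
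$$d_i'\ge v_u-\alpha/v_N. \tag{6}$$

## 3 Ordered and free arrival games

**Definition 3.1.** In the *ordered game* of [8, Section 3], profiles are ordered. User $i$ may deviate to any $t\ge a_{i-1}$, where $a_0=-\infty$, and every user $j>i$ then arrives at $\max\{a_j,t\}$. In the *free game*, a user may deviate to any time and the other arrivals do not change. An *equilibrium* is a profile from which no deviation lowers the deviator's cost.

Let $\mathrm{OPT}\ge N\gamma$ be the minimal total cost. It is the same in both games, since assigning given trips to the users in order minimizes the sum of squared deviations. For fixed $\alpha$ and $N$, let $\mathrm{PoA}_{\rm ord}$ and $\mathrm{PoA}_{\rm free}$ be the suprema of $\sum_ic_i/\mathrm{OPT}$ over all $\gamma>0$, all $\mathbf d^*$, and all equilibria of the respective game.

Let $\varphi_i(t)$ be the departure time of user $i$ when he deviates to $t$. It is continuous and piecewise affine, and $t+1\le\varphi_i(t)\le t+1/v_N$. Denote its one-sided slopes at $a_i$ by $s_i^\pm$. The derivative of the deviator's cost is
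$$\big(2(\varphi_i(t)-d_i^*)+\gamma\big)\varphi_i'(t)-\gamma. \tag{7}$$
Call user $i$ *firm* if $\varphi_i(t)>d_i$ for all $t>a_i$. A profile is firm if all its users are.

**Lemma 3.2.** *Every equilibrium of either game is firm, and satisfies*
$$s_i^+>0,\qquad e_i\ge\frac\gamma2\Big(\frac1{s_i^+}-1\Big)>-\frac\gamma2 . \tag{8}$$
*If user $i$ is allowed to arrive earlier, then $(2e_i+\gamma)s_i^-\le\gamma$.*

**Proof.** Suppose that $\varphi_i(t)\le d_i$ for some $t>a_i$. By continuity, $\varphi_i(t')=d_i$ for some $t'\ge t$. This deviation keeps the departure time and shortens the trip, a contradiction. Hence user $i$ is firm and $s_i^+>0$. The rest follows from (7). ∎

In the ordered game there is a converse. Call user $k\ge2$ *stuck* if $\varphi_k(t)\ge d_k$ for all $t\ge a_{k-1}$.

**Lemma 3.3.** *Consider a firm profile of $n\le N$ users in the ordered game, with distinct arrival times. It extends to an equilibrium of an instance with $N$ users. If it has a stuck user, then $\mathrm{PoA}_{\rm ord}=\infty$.*

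**Proof.** Append $N-n$ users who travel alone, one after another. They are firm. By Lemma 2.1, the original users remain firm and a stuck user remains stuck.

Choose $\mathbf d^*$ so that $e_i=\frac\gamma2(1/s_i^+-1)$. For one stuck user $k$, if there is one, choose instead $d_k^*=(d_{k-1}+d_k)/2$. The $d_i$ are distinct, so $\mathbf d^*$ is ordered for small $\gamma$.

Let $y=\varphi_i(t)-d_i$ and $a_{N+1}=\infty$. For $a_{i-1}\le t\le a_{i+1}$, convexity gives $t-a_i\le y/s_i^+$. The cost therefore changes by at least
$$y^2+y\,(2e_i+\gamma-\gamma/s_i^+).$$
For $i\ne k$ this equals $y^2$. For $i=k$ it is nonnegative when $\gamma$ is small, because $y\ge0$.

For $t\ge a_{i+1}$, firmness bounds $y$ below by a positive constant independent of $\gamma$, and the cost changes by at least $y^2-\gamma y-\gamma\tau_i$. So the profile is an equilibrium for all small $\gamma$.

The dynamics are invariant under time reversal, so some profile has $\mathbf d=\mathbf d^*$ (see also [9]). Thus $\mathrm{OPT}\le N\gamma/v_N$. The stuck user's cost stays bounded away from zero as $\gamma\to0$. ∎

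## 4 Two-user game

Let $N=2$ and consider the ordered game. User 1 is always firm, since for $u=0$ the numerator in (4) is $v_p>0$. While the two trips overlap, the slope of user 2 is $(1-2\alpha)/(1-\alpha)$.

If $\alpha<1/2$, every profile with $a_1<a_2<a_1+1$ is firm. If $\alpha\ge1/2$, no equilibrium has an overlap, and the profile $a_2=a_1+1$ is firm with user 2 stuck. By Lemma 3.3 the price of anarchy is then infinite. This case can also be read off from [8, Proposition 4.2], and it is the model for the construction in Section 5.2.

## 5 The general arrival game

Let $n^*$ be the largest integer $n\ge1$ with $\alpha(n-1+\sqrt{n-1})<1$. Thus $n^*=1/\alpha-1/\sqrt\alpha+O(1)$. Since $v_{n-1}v_n-\alpha=v_n^2-\alpha^2(n-1)$, whenever $v_n>0$ we have
$$n\le n^*\iff v_n>\alpha\sqrt{n-1}\iff v_{n-1}v_n>\alpha. \tag{9}$$
Below, $C$ denotes an absolute constant.

**Proposition 5.1.** *In every equilibrium of either game, at most $n^*$ users are present at any time. For all $\alpha,N$ and each game, some instance has an equilibrium in which $\min\{N,n^*\}$ users are present together.*

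**Proposition 5.2.** *The ordered game has the following properties.*

1. *In every equilibrium, $\tau_i<6$ for all $i$.*
2. *If $N\le n^*$, then*
$$\mathrm{PoA}_{\rm ord}\le C\Big(1+\frac{\alpha}{N(v_{N-1}v_N-\alpha)}\Big).$$
*If $N<n^*$, the right side is at most $2C$.*
3. *If $N>n^*$, then $\mathrm{PoA}_{\rm ord}=\infty$.*

**Proposition 5.3.** *Let $G=\min\{v_N^{-1/2},N^{1/4}\}$. Then $G/C\le\mathrm{PoA}_{\rm free}\le CG$.*

**Proof of the bound in Proposition 5.1.** Label the users in order of arrival. Let $n$ be the largest number ever present. It is reached at some arrival time; let $i$ be the last user to arrive at that time. For a small delay of $i$ we have $p=1$, $u=n-1$, and $k_l\ge i$ for the users ahead. Lemma 2.2 gives $\Pi_{i-1}\ge1/v_n$. Hence $s_i^+>0$ forces $v_{n-1}>\alpha/v_n$, which means $n\le n^*$. ∎

Sharpness is proved in Sections 5.2 and 5.4.

### 5.1 Upper bounds for the ordered game

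**Proof of Proposition 5.2(1).** Let the middle user deviate to $a_m+2$, holding back all his successors. By (1), the first $m-1$ users have left by then, and his own trip takes less than 2. Firmness gives $\tau_m<4$, and (2) completes the proof. ∎

**Proof of Proposition 5.2(2).** Put $\kappa=\alpha/v_N$. By (9), $\kappa<1/\sqrt{N-1}\le1$. Fix an equilibrium, and call user $i$ *cheap* if $c_i\le64\gamma$.

*Step 1: users who are not late are cheap.* By part (1) we may assume $e_i<0$.

Suppose that $i\ge m$, and let $t>a_i$ be the largest solution of $\varphi_i(t)=d_i^*$. If $i$ deviates to $t+6$, all his predecessors have left when he arrives. By (1), $d_i^*<\varphi_i(t+6)<t+8$. Comparing with the deviation to $t$ gives $c_i<8\gamma$. In particular, whether or not $m$ is early,
$$d_m^*<a_m+4+\sqrt{8\gamma}.$$

Now let $i<m$. Any trip of $i$ that ends by time $a_m$ takes less than 2. So if $d_i^*\le a_m$, then $c_i\le2\gamma$. Otherwise he can leave at $\max\{d_i,a_m\}$ after a trip shorter than 6. As $d_i^*\le d_m^*$, this gives $c_i\le(4+\sqrt{8\gamma})^2+6\gamma$, which is at most $64\gamma$ if $\gamma\ge1$. If $\gamma<1$, then (8) gives $c_i<7\gamma$.

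*Step 2: comparison with the predecessor.* User 1 is not late, because by (4) arriving earlier does not lengthen his trip. For $i\ge2$ put $\delta_i=\varphi_i(a_{i-1})-d_{i-1}$. Users who arrive together leave together, so $\delta_i$ is the increase of $d_{i-1}$ as the arrival time $t$ of user $i$ moves from $a_i$ back to $a_{i-1}$. The rate of increase is zero for $t\ge d_{i-1}$. Otherwise, by (4) and (5), it is at most
$$\alpha/v_{k-h+1}\le\kappa,\qquad\text{where } k=k_{i-1}. \tag{10}$$
Hence $0\le\delta_i\le\kappa\min\{a_i-a_{i-1},6\}$.

If $i$ is late and $\varphi_i(a_{i-1})\le d_i^*$, he can leave on time. By convexity that trip takes at most $\max\{\tau_i,\tau_{i-1}+\delta_i\}<12$, so he is cheap. A user who is not cheap therefore has $\varphi_i(a_{i-1})>d_i^*\ge d_{i-1}^*$. The deviation to $a_{i-1}$ then gives
$$c_i\le(e_{i-1}+\delta_i)^2+\gamma(\tau_{i-1}+\delta_i)\le(\sqrt{c_{i-1}}+\delta_i)^2+\gamma\delta_i .$$
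Let $j$ be the last cheap user before $i$, and let $\Delta=\sum_{j<l\le i}\delta_l$. Since $(\sqrt{A+\gamma\delta}+x)^2\ge(\sqrt A+x)^2+\gamma\delta$ for $A,\delta,x\ge0$, induction yields
$$e_i\le\sqrt{c_i}\le\sqrt{\gamma(64+\Delta)}+\Delta. \tag{11}$$

*Step 3: $\sum_l\delta_l<34$.* We have $\delta_m<6$. For $l\ne m$ and $t\in(a_{l-1},a_l)$, consider the rate (10). If $m\notin[h,k]$, it is below $2\alpha$, and such times contribute at most $12\alpha(N-1)<12$ in total.

If $h\le m<l$, then $m$ is present at time $t$, so $a_m\le t<a_m+4$. If $l<m\le k$, then $t<a_m<d_{l-1}+\delta_l<t+12$. The intervals $(a_{l-1},a_l)$ are disjoint, so these two cases contribute less than 16.

*Step 4: two bounds on lateness.* We claim that every user satisfies
$$e_i\le44\sqrt\gamma+136\kappa. \tag{12}$$
This is clear for cheap users. For the others, (11) and Step 3 give $e_i\le10\sqrt\gamma+\Delta$ with $\Delta<34$, which suffices if $\gamma\ge1$ or $\kappa\ge1/4$.

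In the remaining case, take $l\in(j,i]$ with $a_l>a_{l-1}$. He is not cheap, so $e_l>7\sqrt\gamma>7\gamma$, and Lemma 3.2 gives $s_l^-<1/4$. By (6), $v_u<1/2$, so user $m$ is among those present just before $a_l$. Thus $[a_{l-1},a_l]\subset[a_m,d_m]$. It follows that $\Delta\le4\kappa$, which proves (12).

Next let $\sigma_i=v_{i-1}-\kappa=\sigma_N+(N-i)\alpha$, which is positive by (9). Then
$$e_i\le\gamma/(2\sigma_i). \tag{13}$$
If $a_i>a_{i-1}$, this follows from (6) and Lemma 3.2. If $a_i=a_{i-1}$, it follows inductively from $e_i\le e_{i-1}$.

By (12), a late user has $e_i\le88\sqrt\gamma$ or $e_i\le272\kappa$. With (13), this gives $c_i=O(\gamma(1+\kappa/\sigma_i))$ for all $i$. Since $1/v_N=1+(N-1)\kappa<1+\sqrt N$,
$$\sum_{i<N}\frac{\kappa}{\sigma_i}\le\frac1{v_N}\sum_{r=1}^{N-1}\frac1r=O(N),\qquad \frac\kappa{\sigma_N}=\frac{\alpha}{v_{N-1}v_N-\alpha}.$$
Dividing the total cost by $\mathrm{OPT}\ge N\gamma$ proves the bound. If $N<n^*$, then $v_Nv_{N+1}>\alpha$, so $v_{N-1}v_N-\alpha>2\alpha v_N>\alpha/N$. ∎

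### 5.2 Extremal equilibria of the ordered game

It is not enough to send $n^*$ users together, because for large $N$ the middle user would gain by holding back his successors. We start instead from two consecutive groups, and let them overlap on shorter and shorter time scales.

**Lemma 5.4.** *Let $2\le n\le\min\{N,n^*+1\}$. The ordered game has a firm profile of $n$ users with distinct arrival times such that:*

1. *if $n\le n^*$, all $n$ users are present at some time;*
2. *if $n=n^*+1$, some user is stuck.*

Together with Lemma 3.3, this proves Proposition 5.2(3) and the sharpness of Proposition 5.1 for the ordered game. Sharpness is trivial if $n^*=1$.

**Proof.** Section 4 covers $n=2$, so let $n\ge3$ and consider only these $n$ users. Put $z=v_n/\alpha$, so that $v_j=\alpha(z+n-j)$. As $n-1\le n^*$, we have $(z+1)^2>n-2$. For $f\ge1$ and $b\ge2$ with $f+b\le n$, define the conditions
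$$A(f,b):\ (z+n-f)(z+b-2)>\lfloor f^2/4\rfloor,$$
$$B(f,b):\ (z+f)^2>x(n-f-x)\quad\text{for } x=1,\dots,b.$$

*Step 1: positive slopes.* By (5), the numerator $v_u-p\alpha\Pi_{i-1}$ in (4) is positive in each of the following situations.

* **(S1)** $A(f,b)$ holds, the block lies among the first $f$ users, and none of the last $b-2$ users arrives before those ahead of the block have left. With $x=i-1$ and $r=n-b+2$, the numerator is at least
$$v_x-(f-x)\alpha v_{r-x}/v_r=v_f-\alpha^2x(f-x)/v_r>0.$$
* **(S2)** $p=1$ and $i\le n-2$. The numerator is at least
$$v_{n-3}-\alpha v_3/v_n=\alpha\big((z+1)^2-n+2\big)/z>0.$$
* **(S3)** $B(f,b)$ holds, the block lies among the last $b$ users, and the first $f$ users have left. With $x=n-i+1$, the numerator is at least
$$v_{n-f-x}-x\alpha v_x/v_{n-f}=v_{n-f}-\alpha^2x(n-f-x)/v_{n-f}>0.$$
* **(S4)** $p=1$, and either user 1 has left or $n\le n^*$. The numerator is at least $v_{n-h}-\alpha/v_{n-h+1}$, which is positive by (9).

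*Step 2: perturbations.* A profile has *type* $(f,b)$ if
$$a_1=\dots=a_f<a_{f+1}<\dots<a_{n-b}<d_1=a_{n-b+1}=\dots=a_n .$$
Call it *good* if it is firm and both $A(f,b)$ and $B(f,b)$ hold.

We claim that users $1,\dots,n-b$ are firm in every ordered profile close enough to a good one, provided that the last $b-2$ users do not arrive before the first $f-1$ have left. Let $\delta$ be a third of the smallest positive gap between arrivals in the good profile. For delays in $[\delta,1/v_n]$, the inequality $\varphi_i>d_i$ persists by continuity and compactness. For longer delays it is automatic. For delays below $\delta$, a user $i\le f$ pushes only users among the first $f$, so (S1) applies. A user $f<i\le n-b$ pushes nobody, so (S2) applies. This proves the claim.

*Step 3: a good profile with $b=2$.* Start with type $(1,2)$ if $n=3$, and with type $(\lceil n/2\rceil,\lfloor n/2\rfloor)$ otherwise. Condition $B$ is immediate. Condition $A$ reads $(z+b-1)^2-1>\lfloor f^2/4\rfloor$. For $n\le5$ this is the inequality $(z+1)^2>n-2$. For $n\ge6$ it follows from $z>1$, $b\ge3$ and $f\le b+1$. The first $f$ users are firm by (S1), since only deviations to $t<d_1$ need checking. The others are firm by (S3).

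Suppose we have a good profile with $b\ge3$. Then $n\ge6$ and $z>1$. Take $\eta>0$ small. Below, letting users arrive at a departure time means the departure time computed without them, which they then do not affect.

If $A(f,b-1)$ holds, move user $n-b+1$ earlier by $\eta$, and let the last $b-1$ users arrive at the new $d_1$. Users $1,\dots,n-b$ are firm by Step 2. The moved user has positive slopes by (S2) until he reaches $d_1$, and by (S3) afterwards. The rest are firm by (S3). We obtain a good profile of type $(f,b-1)$.

If $A(f,b-1)$ fails, then $z+b-3>b/3$ gives $b(n-f)<3f^2/4$. Hence $f\ge4$. Moreover, for $1\le x\le b$,
$$x(n-f+1-x)\le b(n-f)<(z+f-1)^2,$$
so $B(f-1,b)$ holds. Condition $A(f-1,b)$ follows from $A(f,b)$. Move user $f$ later by $\eta$, and let the last $b$ users arrive at the new $d_1$. By Step 2 and (S3), this is a good profile of type $(f-1,b)$.

Each move lowers $f+b$. We thus reach a good profile of type $(f,2)$, with $f\ge2$ if $n\ge4$. By Step 2, users $1,\dots,n-2$ are firm in all nearby ordered profiles.

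*Step 4: the last two users.* Choose a small $\eta>0$ and then a much smaller $\eta'>0$.

* **Case (a):** $v_{n-1}^2>\alpha v_2$. This includes $n=3$ and $n\le n^*$. Move user $n-1$ earlier by $\eta$, and separate the first $f$ arrivals by gaps $\eta'$. Let user $n$ arrive at $d_1$ if $n=n^*+1$, and at time $\eta'$ before that if $n\le n^*$.
* **Case (b):** $v_{n-1}^2\le\alpha v_2$. Here $n=n^*+1\ge4$. Move user 1 earlier by $\eta$, and separate users $2,\dots,f$ by gaps $\eta'$. Let $a_{n-1}=d_1$ and $a_n=d_2$.

In both cases the arrivals are distinct, $a_n-a_{n-1}\ge\eta/2$, and $d_f-a_n\to0$ as $\eta'\to0$. User $n$ is firm by (S4).

User $n-1$ has positive slopes on $(a_{n-1},a_n)$. This follows from (S4), except in case (a) with $n=n^*+1$ while user 1 is present. There $k_1\le n-1$, so $\Pi_{n-2}\le v_{n-2}v_2/v_{n-1}^2$, and the numerator in (4) is at least
$$v_{n-2}\big(1-\alpha v_2/v_{n-1}^2\big), \tag{14}$$
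which is positive. Beyond $d_f$ his slopes are positive by (S3). The slopes in (4) belong to a finite set that does not depend on $\eta$ or $\eta'$. So for small $\eta'$, the increase of $\varphi_{n-1}$ on $(a_{n-1},a_n)$ exceeds any decrease on $[a_n,d_f]$. Hence the profile is firm, and part 1 follows.

Let $n=n^*+1$. In case (a), the slope of user $n$ on $(a_{n-1},a_n)$ is $v_{n-1}-\alpha/v_n\le0$, so he is stuck. In case (b), moving user $n-1$ earlier delays user 2 beyond $a_n$. Then $h=1$, $k_1\ge n-1$, and $k_l=n$ for $l\ge2$. The numerator is at most (14), which is now nonpositive. So user $n-1$ is stuck. ∎

### 5.3 Upper bound for the free game

Since $1/2\le\alpha(N-1)<1$ whenever $v_N\le1/2$, the quantity $G$ is within absolute constant factors of $\lambda^{-1/2}$, where $\lambda=\max\{v_N,\sqrt\alpha\}$.

**Proof of the upper bound in Proposition 5.3.** Fix an equilibrium and relabel the users in order of arrival. We will not use the order of $\mathbf d^*$. Let $n$ be the largest number present, $\varepsilon=v_n$, and $T=\max_i\tau_i\in[1,1/\varepsilon]$. By the bound in Proposition 5.1 and (9), $\alpha<2\varepsilon^2$. Hence $\varepsilon\ge\lambda/\sqrt2$, and it suffices to show that $\sum_ic_i=O(\varepsilon^{-1/2}\,\mathrm{OPT})$.

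*Step 1: individual costs.* Fix $i$, and let $\mu$ be the $\lceil N/2\rceil$-th of the other users to arrive. Wherever $i$ arrives, the speed exceeds $1/2$ while $\mu$ is absent. Let $t$ be the largest solution of $\varphi_i(t)=d_i^*$.

If $t\le a_\mu-2$, that trip takes less than 2. The same is true of any trip starting at or after $d_\mu$, by Lemma 2.1. If $a_\mu-2<t<d_\mu$, then $d_i^*<\varphi_i(d_\mu)<d_\mu+2$. Since $c_i\le\gamma(d_i^*-t)$, in all cases
$$c_i\le\gamma(T+4)\le5\gamma T,\qquad\text{and}\qquad e_i^2\le\gamma\big(2+(a_i-a_\mu)^+\big)\ \text{ if } e_i>0. \tag{15}$$
It remains to prove that $\mathrm{OPT}\ge N\gamma T\sqrt\varepsilon/C$. This is clear if $T\sqrt\varepsilon\le10^5$. We assume $T\sqrt\varepsilon>10^5$, which implies $\varepsilon<10^{-10}$.

*Step 2: $\gamma$ is small.* Let $j_0=N-n+1$. Then $\alpha(j_0-1)=\varepsilon-v_N<\varepsilon$. Take the user $i\ge n$ from the proof of Proposition 5.1. He has $w_i\ge v_{j_0}>1-\varepsilon$, so (4) gives $s_i^+\le\varepsilon/(1-\varepsilon)$. By (8), $e_i\ge\gamma/(4\varepsilon)$. Now (15) yields
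$$\gamma\le80\,T\varepsilon^2. \tag{16}$$

*Step 3: the users in the jam.* Let $k<n$ be the largest index with $v_k\ge\sqrt\varepsilon$, and let $S=\{j_0,\dots,k\}$. Since $\varepsilon$ is small, $j_0\le\lceil N/2\rceil\le m\le k$. All users in $S$ are present at the peak, because $n$ consecutive users are.

Before $a_k$ the speed is at least $\sqrt\varepsilon$, and user $j_0$ is still present at $a_k$. So $a_k-a_{j_0}\le\varepsilon^{-1/2}$. By (2), $T\le\tau_k+\varepsilon^{-1/2}+2$, whence $\tau_k\ge T/2$.

Put $y=\varepsilon T/16$. By (8) and (16), an early user has $|e_l|\le40T\varepsilon^2\le y$. By (15) and (16), a late user in $S$ has $e_l^2\le3\gamma\varepsilon^{-1/2}\le240T\varepsilon^{3/2}\le y^2$. Thus $|e_l|\le y$ throughout $S$.

Once $r$ users of $S$ have left, at most $n-r$ users are present, so the speed is at least $\varepsilon+\alpha r$. Integrating over the trip of user $k$ gives
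$$\alpha\sum_{l\in S}(d_k-d_l)\le1-\varepsilon T/2. \tag{17}$$

*Step 4: every schedule is expensive.* Take any profile, with departure times $\bar d_l$, travel times $\bar\tau_l$ and total cost $W$. Let $Z=\{l\in S:|\bar d_l-d_l^*|\le y\}$. If $|S\setminus Z|\ge N\sqrt\varepsilon$, then (16) gives
$$W\ge N\sqrt\varepsilon\,y^2\ge N\gamma T\sqrt\varepsilon/20480 .$$
Otherwise, using $\alpha N<2$,
$$v_{|Z|}\le v_k+\alpha(j_0-1)+\alpha N\sqrt\varepsilon\le4\sqrt\varepsilon .$$
In particular, $Z$ is nonempty. Let $j$ be its last member to arrive in this profile. During his trip, the speed is at most $v_{|Z|}$ plus $\alpha$ times the number of members of $Z$ who have left. Also $\bar d_j-\bar d_l\le d_k-d_l+4y$ for $l\in Z$. By (17),
$$1\le4\sqrt\varepsilon\,\bar\tau_j+\alpha\sum_{l\in Z\setminus\{j\}}(\bar d_j-\bar d_l)\le4\sqrt\varepsilon\,\bar\tau_j+1-\frac{\varepsilon T}2+4y .$$
Hence $\bar\tau_j\ge T\sqrt\varepsilon/16$. Finally, $\bar\tau_j$ equals 1 plus $\alpha$ times the sum of his overlaps with the other users, so
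$$\bar\tau_j\le1+\alpha\sum_l\bar\tau_l\le\frac3N\sum_l\bar\tau_l .$$
Therefore $W\ge N\gamma T\sqrt\varepsilon/48$. ∎

### 5.4 Extremal equilibria of the free game

Take $2\le n\le\min\{N,n^*\}$ users. If all of them arrive before the first departure, (4) shows that the user in position $j$ has slope
$$s_j=\frac{v_{j-1}}{v_{n-j+1}}-\frac{\alpha}{v_n}.$$
These numbers decrease from $s_1=1/v_n$ to $s_n$, which is positive by (9). Define an instance and a profile by
$$\ell_j=\frac\gamma2\Big(\frac1{s_j}-1\Big),\qquad a_{j+1}-a_j=g_j=\frac{\ell_{j+1}-\ell_j}{s_{j+1}},\qquad d_j^*=d_j-\ell_j .$$
The other $N-n$ users are given desired times far in the future and far apart. They travel alone and leave on time.

**Lemma 5.5.** *If $\sum_{j<n}v_{j-1}g_j\le1/2$, this profile is an equilibrium of the free game, and the first $n$ users are together for a time of at least $1/(2v_n)$.*

**Proof.** Let one user move anywhere within $[a_1,a_n]$. Until the first departure, the speed on $(a_j,a_{j+1})$ is at most $v_{j-1}$. So nobody has covered more than half the route by time $a_n$. This proves the second assertion, and shows that the slopes $s_j$ apply to all these deviations. Moreover, $d_{j+1}-d_j=g_jv_j/v_{n-j}$, so
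$$d_{j+1}^*-d_j^*=\alpha g_j/v_n>0. \tag{18}$$

If user $i$ moves later, to $t\in(a_j,a_{j+1})$, his slope is $s_j$ and
$$\varphi_i(t)-d_i^*\ge\ell_i+\sum_{r=i}^{j-1}s_rg_r\ge\ell_j .$$
Hence (7) is nonnegative. This remains true for $t>a_n$, where the slope is at least $s_n$ by convexity.

If he moves earlier, to $t\in(a_{j-1},a_j)$, his slope is $s_j$ and
$$\varphi_i(t)-d_i^*\le\ell_i-\sum_{r=j}^{i-1}s_{r+1}g_r=\ell_j .$$
Hence (7) is nonpositive. This remains true for $t<a_1$, where the slope lies in $(0,s_1]$.

The distant users pay the minimal cost $\gamma$. They affect only deviations that are too late to be profitable. ∎

The hypothesis holds for small $\gamma$. This completes the proof of Proposition 5.1.

**Proof of the lower bound in Proposition 5.3.** If $\lambda\ge1/12$, the bound $\mathrm{PoA}_{\rm free}\ge1$ suffices. Otherwise let $n\le N$ be the largest index with $v_n\ge2\sqrt\alpha$, and put $\varepsilon=v_n$ and $\gamma=\varepsilon/4$. Then $\varepsilon\le3\lambda<1/4$, $2\le n\le n^*$, and $\alpha/\varepsilon\le\varepsilon/4$. It follows that $s_{j+1}\ge\frac34v_j\ge\frac12v_{j-1}$, so
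$$\sum_{j<n}v_{j-1}g_j\le2(\ell_n-\ell_1)\le\gamma/s_n\le1/3 .$$
By Lemma 5.5 we have an equilibrium with total cost at least $n\gamma/(2\varepsilon)=n/8$.

By (18), $0\le d_j^*-d_1^*\le\ell_j-\ell_1\le\gamma/v_j$ for $j\le n$. Let $k<n$ be the largest index with $v_k\ge\sqrt\varepsilon$, so that $\alpha(n-k)\le\sqrt\varepsilon$. Consider the following schedule.

* Users $1,\dots,k$ travel together and leave at $d_1^*$. Each pays at most $\gamma^2/\varepsilon+\gamma/\sqrt\varepsilon\le\sqrt\varepsilon$.
* Users $k+1,\dots,n$ arrive together at $d_1^*$. Their speed is at least $1/2$, so each pays at most 5.
* The remaining $N-n<\varepsilon/\alpha$ users pay $\gamma$ each.

Since $1/\alpha\le4n/3$, we obtain $\mathrm{OPT}\le8n\sqrt\varepsilon$. Thus $\mathrm{PoA}_{\rm free}\ge1/(64\sqrt{3\lambda})$. ∎

**Remark 5.6.** When $v_N\le\sqrt\alpha$ and $N$ is large, most trips in this equilibrium take time of order $\sqrt N$, compared with less than 6 in the ordered game. The difference comes from the rule that a waiting user holds back his successors, on which our proof of Proposition 5.2 depends. The bound in Proposition 5.1 also holds if the successors pass him instead.

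## 6 Concluding remarks

We have shown that the two-user condition $\alpha<\beta/2$ is the case $N=2$ of
$$\alpha\big(N-1+\sqrt{N-1}\big)<\beta .$$
This inequality holds exactly when all $N$ users can be present together in a pure equilibrium. It also holds exactly when the ordered game has a finite worst-case price of anarchy. Imposing the order of arrivals prevents long jams, but above the threshold it can leave a user late however small the travel time penalty is. With a free order every user can arrange to be on time, but long jams are possible. The resulting loss is then of order $N^{1/4}$ in the worst case.

The constants in our upper bounds are large, and we have not tried to optimize them. Finding their best values remains open. Our arguments also use the fact that a deviator can hit a chosen departure time exactly. It is therefore unclear whether the square-root law has an analogue for mixed equilibria.
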